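# Synchronous updating of higher-order two-state neural networks with memory and period independent of the degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a multilinear objective function of degree $m$ on $\{-1,1\}^n$, Vidyasagar (1994) gave a synchronous updating rule that uses $m-1$ successive states and has limit cycles of length dividing $m$. We remove both dependences on $m$. We keep to *additive* rules, in which a neuron thresholds a sum of one term per monomial, and this sum is the gradient when the network is at rest. Our first rule uses *two* successive states, treats all neurons alike, and has only cycles of length at most two. For quadratic objective functions it is the synchronous Hopfield rule. Our second rule uses *three* successive states and an ordering of the neurons. Under it, every trajectory converges to a local maximum, and the objective function never decreases along the running majority of the states. We also prove limits on additive rules. With one state, a cubic objective function can produce a cycle of length $2^{n-6}-2$ for every even $n\ge12$. A rule that treats all neurons alike cannot always converge, and a rule with two states admits no monotone neuronwise read-out. Finally, a rule that treats all neurons alike, is linear in the weights and has no self-dependence needs $m-1$ states if its cycle lengths are to be bounded.

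**Keywords.** Higher-order networks; synchronous updating; limit cycles; Lyapunov functions; bounded memory.

## 1. Introduction

A synchronously updated Hopfield network with state $\mathbf x(t)\in\{-1,1\}^n$ obeys

$$\mathbf x(t+1)=\operatorname{sign}[\mathbf W\mathbf x(t)+\theta], \tag{1}$$

where $\mathbf W$ is symmetric with zero diagonal. The bracket is the gradient of a quadratic objective function. Updating one neuron at a time leads to a local maximum of this function (Hopfield 1982). Updating all of them together leads to a cycle of length at most two (Goles & Olivos 1980; Goles *et al* 1985).

For a multilinear objective function $E$ of degree $m\ge3$, the counterpart of (1) is the *gradient rule*

$$\mathbf x(t+1)=\operatorname{sign}\nabla E[\mathbf x(t)]. \tag{2}$$

Vidyasagar (1994) left the behaviour of (2) open and introduced a modified rule with the same fixed points. That rule has *memory* $m-1$, meaning that it uses $\mathbf x(t),\dots,\mathbf x(t-m+2)$. His main result (theorem 5 of that paper) is that its limit cycles have length dividing $m$. Length $m$ does occur (example 1 below), so a better bound requires a different rule.

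In this paper we show that neither the memory nor the period has to grow with the degree. All the rules in the following table are additive in the sense of §2. They use the same connections between neurons and have the same fixed points.

| Rule | Memory | Limit cycles |
|---|---|---|
| Gradient rule | $1$ | length $2^{n-6}-2$ occurs for $m=3$ and even $n\ge 12$ (theorem 3) |
| Vidyasagar (1994) | $m-1$ | length divides $m$ |
| Theorem 1 | $2$ | length at most $2$, for every $m$ |
| Theorem 2 (ordered neurons) | $3$ | fixed points only, for every $m$ |

In both new rules, the input of a neuron depends on its own recent states and on the absolute values of the weights. Theorem 4 shows that some such departure is necessary. Among rules that are linear in the weights, symmetric in the neurons and free of self-dependence, Vidyasagar's memory $m-1$ is the least that gives bounded cycle lengths.

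Some related results should be mentioned. Miyajima *et al* (1996) bound the period by $k+1$ for parallel networks of order $k$ that have a decreasing energy function; this bound also grows with the order. Cosnard *et al* (1988) and Herz (1991) construct Lyapunov functions for delayed linear interactions. Long cycles are known for nonsymmetric weights (Bruck 1990), and for symmetric networks under periodic update schedules (Ríos Wilson & Theyssier 2021). Theorem 3 uses neither asymmetry nor a schedule.

In game theory, Hart & Mas-Colell (2006) and Jaggard *et al* (2014) use repetitions in recent play as signals. Theorem 14 of the latter paper gives deterministic dynamics with memory three that find a pure Nash equilibrium whenever one exists, and hence a local maximum of $E$. There, every player observes all the others, and the states are enumerated in a fixed order. Under theorem 2, a neuron observes only those with which it shares a monomial. The network climbs $E$, and for integer weights it stops in time linear in the sum of their absolute values. That theorem borrows the signalling idea. It also borrows the idea of announcing a move and yielding to a neighbour of higher priority, as in the conflict managers of Gradinariu & Tixeuil (2007).

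## 2. Additive rules and their fixed points

This section defines the class of rules to be compared. Write

$$E(\mathbf x)=\sum_S w_S\,x^S,\qquad x^S=\prod_{j\in S}x_j, \tag{3}$$

where $S$ runs over the *interactions*, that is, the nonempty subsets of $\{1,\dots,n\}$ with $w_S\ne0$. Up to a constant, every function on $\{-1,1\}^n$ has this form. Its partial derivatives are $\partial_iE(\mathbf x)=\sum_{S\ni i}w_Sx^{S\setminus i}$, and flipping $x_i$ changes $E$ by

$$-2x_i\,\partial_iE(\mathbf x)=-2\sum_{S\ni i}w_Sx^S. \tag{4}$$

If (4) is positive, the flip is *improving* and neuron $i$ is *unstable* at $\mathbf x$. A *local maximum* is a vector at which no neuron is unstable.

DEFINITION 1

Call $X_i(t)=(x_i(t),\dots,x_i(t-L+1))$ the *history* of neuron $i$. An *additive rule with memory $L$* updates all neurons simultaneously by

$$x_i(t+1)=\operatorname{sign}h_i(t),\qquad h_i(t)=\sum_{S\ni i}f_{S,i}(t). \tag{5}$$

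Here $f_{S,i}(t)$ is a fixed function of $w_S$ and of the histories $X_j(t)$, $j\in S$, which equals $w_Sx^{S\setminus i}(t)$ when all these histories are constant. If the *field* $h_i(t)$ vanishes, then $x_i(t+1)$ is a fixed function of $X_i(t)$, which equals $x_i(t)$ when $X_i(t)$ is constant. The rule is *anonymous* if relabelling the neurons, both in $E$ and in the initial data, merely relabels the trajectory.

The initial data $\mathbf x(0),\dots,\mathbf x(1-L)$ are arbitrary. If they coincide, the network starts *at rest*, and its first step flips exactly the unstable neurons. Hence the fixed points of every additive rule are exactly the local maxima of $E$. The only additive rule with memory one is (2).

DEFINITION 2

An additive rule is *plain* if

$$f_{S,i}(t)=w_S\,\phi_{|S|}\big(X_j(t):j\in S\setminus i\big), \tag{6}$$

where each $\phi_k$ is a symmetric real function of $k-1$ histories.

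Vidyasagar's rule is plain. Expanding his symmetric forms shows that its $\phi_{|S|}$ is the average of $\prod_{j\in S\setminus i}x_j(t-\tau(j))$ over all injections $\tau:S\setminus i\to\{0,\dots,m-2\}$.

*Example 1.* Let $E=-x_1\cdots x_m$, and start Vidyasagar's rule at rest at $(1,\dots,1)$. All neurons follow one sequence $y(t)$, with $y(t+1)=-y(t)\cdots y(t-m+2)$. This sequence equals $-1$ once in every $m$ steps, so the cycle has length exactly $m$. □

## 3. Modified updating with memory two

In this section we recover the period-two property of (1) in every degree. Let $M(t)=\{i:x_i(t)\ne x_i(t-1)\}$ be the set of neurons that have just switched. Define

$$f_{S,i}(t)=\begin{cases}3|w_S|\,x_i(t-1),&\text{if } i\in M(t)\text{ and }|S\cap M(t)|\ge3,\\ w_S\,x^{S\setminus i}(t),&\text{otherwise,}\end{cases} \tag{7}$$

and put $x_i(t+1)=x_i(t)$ if $h_i(t)=0$. Thus, when three or more neurons of an interaction have switched together, the interaction urges them to switch back. In all other cases it supplies its usual gradient term. This rule is additive and anonymous, and it coincides with (1) for quadratic $E$.

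We first construct a Lyapunov function. For $\mathbf x,\mathbf y\in\{-1,1\}^n$, let $k_S$ be the number of $i\in S$ with $x_i\ne y_i$, and put

$$g_S(\mathbf x,\mathbf y)=\max\{w_Sx^S(1-k_S),\ |w_S|(3k_S-7)\},\qquad G=\sum_Sg_S. \tag{8}$$

Let $\mathbf h(\mathbf x,\mathbf y)$ be the vector of fields given by (7) when $\mathbf x(t)=\mathbf x$ and $\mathbf x(t-1)=\mathbf y$.

**Lemma 1.** *The function $G$ is symmetric, and $G(\mathbf x,\mathbf x)=E(\mathbf x)$. Moreover, for all $\mathbf x,\mathbf y,\mathbf z\in\{-1,1\}^n$,*

$$G(\mathbf z,\mathbf x)-G(\mathbf x,\mathbf y)\ge\tfrac12(\mathbf z-\mathbf y)\cdot\mathbf h(\mathbf x,\mathbf y). \tag{9}$$

*Proof.* Fix $S$, and write $a=w_Sx^S$, $b=|w_S|=|a|$ and $k=k_S$. For $k=0,1,2$, the two entries in (8) are $(a,-7b)$, $(0,-4b)$ and $(-a,-b)$, respectively. For $k\ge3$ we have $3k-7\ge k-1$. Therefore

$$g_S(\mathbf x,\mathbf y)=\begin{cases}a(1-k),&k\le2,\\ b(3k-7),&k\ge3.\end{cases} \tag{10}$$

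This depends on the sign of $a$ only when $k=0$ or $2$, and then $x^S=y^S$. So $g_S$ is symmetric. The case $k=0$ gives $G(\mathbf x,\mathbf x)=E(\mathbf x)$.

Let $u$ count the $i\in S$ with $y_i=x_i\ne z_i$, and let $d$ count those with $y_i\ne x_i=z_i$. The quantity $(z_i-y_i)/2$ equals $-x_i$ on the first group, $x_i$ on the second, and zero on the rest of $S$. Also, $\mathbf z$ and $\mathbf x$ differ in $k+u-d$ places of $S$.

If $k\le2$, then $S$ contributes $-au+ad$ to the right side of (9). The first entry of (8) gives

$$g_S(\mathbf x,\mathbf z)-g_S(\mathbf x,\mathbf y)\ge a(1-k-u+d)-a(1-k)=-au+ad.$$

If $k\ge3$, then $S$ contributes $-au-3bd$. The second entry of (8) gives

$$g_S(\mathbf x,\mathbf z)-g_S(\mathbf x,\mathbf y)\ge3b(u-d)\ge-au-3bd.$$

Summing over $S$ and using symmetry proves (9). □

We can now state the first main result.

**Theorem 1.** *Let $E$ have any degree and any real weights. Under the rule (7), for any initial data, there is an integer $N$ such that*

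$$\mathbf x(t+2)=\mathbf x(t)\quad\text{for all }t\ge N. \tag{11}$$

*If the weights are integers, one can take $N=2n+12\sum_S|S||w_S|$. If the network starts at rest and converges to $\mathbf x^*$, then $\mathbf x^*$ is a local maximum and $E(\mathbf x^*)\ge E[\mathbf x(0)]$.*

*Proof.* The fields take finitely many values. Choose $\varepsilon>0$ so that every nonzero value has magnitude at least $2\varepsilon$. Then, whether or not $h_i(t)$ vanishes, the number $h_i(t)+\varepsilon x_i(t)$ has sign $x_i(t+1)$ and magnitude at least $\varepsilon$.

Let $H(\mathbf x,\mathbf y)=(n-\mathbf x\cdot\mathbf y)/2$ be the Hamming distance, and define

$$V(t)=G[\mathbf x(t),\mathbf x(t-1)]-\varepsilon H[\mathbf x(t),\mathbf x(t-1)].$$

By lemma 1,

$$\begin{aligned}V(t+1)-V(t)&\ge\tfrac12[\mathbf x(t+1)-\mathbf x(t-1)]\cdot[\mathbf h(t)+\varepsilon\mathbf x(t)]\\&\ge\varepsilon H[\mathbf x(t+1),\mathbf x(t-1)].\end{aligned} \tag{12}$$

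By (10), $-|w_S|\le g_S\le(3|S|-2)|w_S|$. Hence the number of times $t\ge0$ with $\mathbf x(t+1)\ne\mathbf x(t-1)$ is at most

$$B=n+\frac3\varepsilon\sum_S|S||w_S|.$$

This proves (11).

For integer weights take $\varepsilon=1/2$. One of the pairs $\{0,1\},\dots,\{2B,2B+1\}$, say $\{t,t+1\}$, contains no such time. The histories at times $t$ and $t+2$ then agree, so (11) holds with $N=2B$.

The last assertion follows because $V$ is nondecreasing and equals $E$ at rest. □

*Remark.* Like the theorems of Goles *et al* and Vidyasagar, theorem 1 does not say that the states on a nontrivial cycle have large values of $E$. Indeed, the extra term in (7) favours oscillation. For maximizing $E$, the next rule is the appropriate one.

## 4. Convergent updating with memory three

We now eliminate nontrivial cycles, using one more state and the order of the indices. Let $v_i(t)$ be the majority of $x_i(t)$, $x_i(t-1)$ and $x_i(t-2)$. At time $t$, neuron $i$ is in exactly one of three conditions:

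- *resting*, if $x_i(t)=x_i(t-1)$;
- *trying*, if $x_i(t)\ne x_i(t-1)=x_i(t-2)$;
- *returning*, if $x_i(t)=x_i(t-2)\ne x_i(t-1)$.

Note that $x_i(t)\ne v_i(t)$ precisely when $i$ is trying. Define

$$f_{S,i}(t)=\begin{cases}|w_S|\,v_i(t),&\text{if $i$ is returning,}\\ |w_S|\,v_i(t),&\text{if $i$ is trying and $S$ contains a trying $j<i$,}\\ w_S\,v^{S\setminus i}(t),&\text{otherwise,}\end{cases} \tag{13}$$

and put $x_i(t+1)=v_i(t)$ if $h_i(t)=0$. This rule is additive with memory three. A trying neuron assumes the worst about each interaction that it shares with a trying neuron of lower index, and keeps its new state if the move still pays. Interacting neurons can therefore complete their moves together.

**Theorem 2.** *Let $E$ have any degree and any real weights, and operate the rule (13) from any initial data. Let $\ell$ be the greatest length of a sequence of improving flips starting at $\mathbf v(0)$. Then:*

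1. *$\mathbf v(t+1)$ is obtained from $\mathbf v(t)$ by a possibly empty sequence of improving flips. In particular, $E[\mathbf v(t)]$ is nondecreasing.*
2. *There is a local maximum $\mathbf x^*$ such that $\mathbf x(t)=\mathbf v(t)=\mathbf x^*$ for all $t\ge4\ell+1$.*

*If the weights are integers, then $\ell\le\sum_S|w_S|$.*

*Proof.* The definitions give three facts.

(a) A resting neuron has field $\partial_iE[\mathbf v(t)]$ and keeps its majority. A neuron is trying at time $t+1$ if and only if it is resting at time $t$ and unstable at $\mathbf v(t)$.

(b) A returning neuron keeps its state and its majority, and is resting at time $t+1$.

(c) A trying neuron changes its majority if $v_i(t)h_i(t)<0$. Otherwise it keeps its majority and is returning at time $t+1$.

Let $C$ be the set of neurons whose majority changes between $t$ and $t+1$. All of them are trying at time $t$. Starting at $\mathbf v(t)$, flip them in increasing order, and let $\mathbf u$ be the vector just before $i\in C$ is flipped.

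Consider an interaction $S\ni i$. If $S$ contains no trying $j<i$, then $\mathbf u$ agrees with $\mathbf v(t)$ on $S$, so $w_Su^S=v_i(t)f_{S,i}(t)$. Otherwise $w_Su^S\le|w_S|=v_i(t)f_{S,i}(t)$. By (4), the flip changes $E$ by

$$-2\sum_{S\ni i}w_Su^S\ge-2v_i(t)h_i(t)>0.$$

This proves statement 1.

Next we claim that, if $\mathbf v=\mathbf v(t)$ is not a local maximum, then the majority vector changes by time $t+4$. Suppose it does not, and let $i$ be the least unstable neuron at $\mathbf v$. By (b) and (c), $i$ is resting at some time $s\in\{t,t+1,t+2\}$. By (a), it is the least trying neuron at time $s+1$. Hence $h_i(s+1)=\partial_iE(\mathbf v)$. By (c), its majority changes at time $s+2\le t+4$, a contradiction.

By statement 1, the majority vector never leaves a local maximum, and it undergoes at most $\ell$ flips in all. The claim therefore shows that $\mathbf x^*=\mathbf v(4\ell)$ is a local maximum. By (a), no neuron is trying after time $4\ell$, which proves statement 2.

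For integer weights, an improving flip gains at least $2$, while $|E|\le\sum_S|w_S|$. This gives the bound on $\ell$. □

*Example 1 (continued).* Let $m\ge3$ and use the same starting point. Under (7), the network alternates between $(1,\dots,1)$ and its negative. Under (13), all neurons are trying at time $1$, and only the first keeps its new state. From time $2$ onwards, the network stays at the global maximum $(-1,1,\dots,1)$. □

## 5. Lower bounds on period and memory

This section examines how far theorems 1 and 2 can be improved. Two simple obstructions come first.

PROPOSITION 1

1. *For every anonymous additive rule and every $m\ge2$, some objective function of degree $m$ has a trajectory that does not converge.*
2. *Fix an additive rule with memory two, and read-outs $v_i(t)=\rho_i[x_i(t),x_i(t-1)]\in\{-1,1\}$ with $\rho_i(a,a)=a$. If $n\ge3$, there are a quadratic $E$ and a trajectory starting at rest along which $E[\mathbf v(t)]$ decreases at some step.*

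*Proof.* For statement 1, take $-x_1x_2$ plus a monomial of degree $m$ in other neurons. If neurons 1 and 2 start with equal histories, they agree forever. They disagree at every local maximum.

For statement 2, call $i$ *slow* if $\rho_i(a,b)=b$ for all $a,b$, and in that case put $y_i=1$. Otherwise call $i$ *fast*, and choose $y_i$ with $\rho_i(-y_i,y_i)=-y_i$. Some two neurons $i,j$ are of the same kind. Let

$$E=y_ix_i+y_jx_j-2y_iy_jx_ix_j,$$

and start at rest at $\mathbf y$, where $E=0$. Both neurons are unstable, so both flip, and $E[\mathbf x(1)]=-4$. On these two neurons, $\mathbf x(1)$ agrees with $\mathbf v(1)$ if they are fast, and with $\mathbf v(2)$ if they are slow. □

Next we show that the memory in theorem 1 cannot be reduced. With memory one, a single cycle can occupy a fixed fraction of the state space.

**Theorem 3.** *For every even $n\ge12$, there is a cubic multilinear $E$, with integer weights of magnitude at most $n^3$, for which the gradient rule (2) has a limit cycle of length $2^{n-6}-2$. No field vanishes on this cycle.*

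*Proof.* Write $n=2r+8$. We build a linear feedback shift register controlled by a clock. Clocks with dominant weights are a familiar device in symmetric networks; see Orponen (1996).

*Step 1: a long recurrence.* By the primitive normal basis theorem (Lenstra & Schoof 1987), the multiplicative group of $\mathbb F_{2^{2r+1}}$ has a generator whose conjugates are linearly independent over $\mathbb F_2$. Their sum is nonzero. So the minimal polynomial $Q(z)$ of this generator is primitive of degree $2r+1$, and its coefficient of $z^{2r}$ is $1$.

Consider the polynomials $A=\sum_{j=0}^{2r-1}a_jz^j$ over $\mathbb F_2$ with $a_j=a_{2r-1-j}$. They form a space of dimension $r$, and they vanish at $1$. On pairs of such polynomials, the map $(A,B)\mapsto zA+B$ is injective. Indeed, reversing the coefficients in $B=zA$ gives $B=z^{-1}A$, so that $A=B=0$. By counting dimensions, the image consists of all polynomials of degree at most $2r$ that vanish at $1$. We can therefore choose $A$ and $B=\sum b_jz^j$ with

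$$z^{2r+2}+z^2+zA+B=(z+1)Q.$$

Let $\eta(t)$, $t\in\mathbb Z$, be a nonzero solution of the linear recurrence with characteristic polynomial $Q$. Then $y(t)=(-1)^{\eta(t)}$ has least period $2^{2r+1}-1$, and

$$y(t+2r)=y(t)\prod_{j=0}^{2r-1}\mu_j(t+j),\qquad \mu_j(t)=y(t-1)^{a_j}y(t-2)^{b_j}. \tag{14}$$

Note that $\mu_j=\mu_{2r-1-j}$.

*Step 2: the network.* The neurons are a ring $x_j$ ($j\in\mathbb Z_{2r}$), a clock $c,c'$, and buffers $u_k,\bar u_k$ ($k=1,2,3$). Put $K=2r+1$ and $k(j)=a_j+2b_j$. With the abbreviations $u_0=1$ and $\bar u_0=c$, define

$$\begin{aligned}E={}&\sum_{j=0}^{2r-1}\big[u_{k(j)}+(-1)^j\bar u_{k(j)}\big]x_jx_{j+1}+K(u_1u_2-\bar u_1\bar u_2)\\&+Kx_0(u_1u_3-\bar u_1\bar u_3)+K^2x_0(u_1-c\bar u_1)-K^3cc'.\end{aligned} \tag{15}$$

We construct a trajectory on which

$$\begin{gathered}c(t)=c'(t)=(-1)^t,\qquad x_0(t)=y(t),\qquad \bar u_k(t)=(-1)^tu_k(t),\\ u_1(t)=y(t-1),\qquad u_2(t)=y(t-2),\qquad u_3(t)=y(t-1)y(t-2).\end{gathered} \tag{16}$$

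The field of each clock or buffer neuron has a leading term that strictly dominates the rest:

| Neurons | Leading terms | Bound on the rest |
|---|---|---|
| $c,\ c'$ | $-K^3c',\ -K^3c$ | $K^2+2r$ |
| $u_1,\ \bar u_1$ | $K^2x_0,\ -K^2cx_0$ | $2K+2r$ |
| $u_2,\ \bar u_2$ | $Ku_1,\ -K\bar u_1$ | $2r$ |
| $u_3,\ \bar u_3$ | $Kx_0u_1,\ -Kx_0\bar u_1$ | $2r$ |

If (16) holds at time $t$, the signs of these terms are the values that (16) prescribes at time $t+1$.

*Step 3: the ring.* Under (16) we have $u_1u_3-\bar u_1\bar u_3=0$ and $u_1-c\bar u_1=0$. So only the first sum in (15) contributes to the fields of the ring. The coefficient of $x_jx_{j+1}$ in that sum is $2\mu_j(t)$ if $j\equiv t\pmod 2$, and zero otherwise. Thus every ring neuron has field $\pm2$, and (2) becomes

$$x_{j+1}(t+1)=\mu_j(t)x_j(t),\quad x_j(t+1)=\mu_j(t)x_{j+1}(t)\qquad(j\equiv t \bmod 2). \tag{17}$$

A value at position $0$ at an even time $t$ travels once round the ring, crossing edge $j$ at time $t+j$. If $t$ is odd, it travels the other way, crossing edge $2r-1-j$ at time $t+j$. Each pair consisting of a nonzero position and a time lies on exactly one such journey. Hence (17) and $x_0(t)=y(t)$ define all the other ring states. By (14) and $\mu_j=\mu_{2r-1-j}$, each journey returns to position $0$ with the required value $y(t+2r)$.

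We have thus obtained a trajectory of (2) with no vanishing field. It determines, and is determined by, the sequence $y$ and the clock. Its least period is therefore $2(2^{2r+1}-1)=2^{n-6}-2$. □

Finally, we show that no plain rule can do what (7) does. The functions $\phi_k$ in (6) need not be multilinear in the delayed states.

**Theorem 4.** *Let $m\ge3$, and consider any plain rule with memory $L\le m-2$. For every sufficiently large prime $p$, some homogeneous objective function of degree $m$ has a limit cycle of length $p$ on which no field vanishes.*

*Remark.* Together with Vidyasagar's theorem, this identifies $m-1$ as the least memory with which a plain rule can have cycle lengths bounded independently of $n$ in degree $m$.

*Proof.* Let $p>2mL$ be prime, and suppose there is no such cycle. We derive a contradiction for large $p$. Let $\Omega=\{-1,1\}^{\mathbb Z_p}$, with shift $(Ta)_t=a_{t+1}$. For $a^2,\dots,a^m\in\Omega$, let $P(a^2,\dots,a^m)$ be the value of $\phi_m$ on the histories $(a^j_{-1},\dots,a^j_{-L})$.

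*Step 1: duality.* Take neurons $(a,j)$, with $a\in\Omega$ and $1\le j\le m$. Let $w:\Omega^m\to\mathbb R$ be invariant under permutations of its arguments and under their simultaneous shift. Define

$$E=\sum_{a^1,\dots,a^m} w(a^1,\dots,a^m)\,x_{(a^1,1)}\cdots x_{(a^m,m)},$$

$$h_w(a)=\sum_{a^2,\dots,a^m}w(a,a^2,\dots,a^m)P(a^2,\dots,a^m).$$

If each neuron $(a,j)$ has followed the sequence $a$ before time $t$, then the field determining its state at time $t$ is $h_w(T^ta)$. If we had $a_0h_w(a)>0$ for all $a$, then $x_{(a,j)}(t)=a_t$ would be a cycle of the excluded kind.

So the linear space of all $h_w$ misses an open orthant. By the separating hyperplane theorem, there is a nonzero $\lambda:\Omega\to\mathbb R$, orthogonal to every $h_w$, with

$$a_0\lambda(a)\ge0\quad\text{for all }a\in\Omega. \tag{18}$$

Orthogonality says that the average of $\lambda(a^1)P(a^2,\dots,a^m)$ over all permutations and simultaneous shifts is zero.

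*Step 2: a polynomial identity.* For $A\subseteq\mathbb Z_p$, let $\chi_A(a)=\prod_{t\in A}a_t$, and introduce commuting indeterminates $\xi_A$. Associate a polynomial with a function on $\Omega^k$ as follows. Expand the function in the basis $\chi_{A_1}(a^1)\cdots\chi_{A_k}(a^k)$, and replace each basis element by $\xi_{A_1}\cdots\xi_{A_k}$. This operation is linear and is unaffected by permuting the arguments. For $k=1$ it identifies functions with linear forms. Writing $\lambda_s$ and $P_s$ for the results of applying $T^s$ to all arguments, we obtain

$$\sum_{s\in\mathbb Z_p}\lambda_sP_s=0 \tag{19}$$

as an identity of polynomials.

Set $\xi_A=0$ whenever $|A|$ is even. This preserves (19), and replaces $\lambda$ and $P$ by their odd parts in each argument. We keep the same names. The new $\lambda$ is nonzero and satisfies (18), because

$$a_0[\lambda(a)-\lambda(-a)]=|\lambda(a)|+|\lambda(-a)|.$$

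On constant sequences, $P$ is the product of their values, which is already odd. So $P$ still equals $1$ on the all-ones sequences. From now on, every set $A$ that occurs is nonempty.

Setting all remaining indeterminates equal to $1$ in (19) shows that $\lambda$ vanishes on the all-ones sequence, and hence on its negative. It follows that *$\lambda$ is not shift-invariant*. Otherwise (18) would give $a_t\lambda(a)\ge0$ for all $t$, and $\lambda$ would vanish on the nonconstant sequences too.

*Step 3: dependence on later times.* Let $\mathcal P$ be the nonempty set of monomials occurring in some $P_s$. Each has $m-1$ factors, counted with multiplicity. The sets indexing the factors of a monomial of $P_s$ lie in $\{s-L,\dots,s-1\}$. So the union of the index sets of $\pi\in\mathcal P$ has a unique element $\tau$, its *top*, such that the union lies in $\{\tau-L+1,\dots,\tau\}$.

A monomial $\pi$ with top $\tau$ can occur only in $P_{\tau+1},\dots,P_{\tau+L}$. Let $c_1,\dots,c_L$ be its coefficients there. Then (19) reads

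$$\sum_{\pi\in\mathcal P}\Lambda_\pi\,\pi=0,\qquad\Lambda_\pi=\sum_{j=1}^Lc_j\lambda_{\tau+j}. \tag{20}$$

The nonzero polynomials $\sum_jc_jz^j$ that arise belong to a finite list determined by $\phi_m$ and independent of $p$. For every large prime $p$, none of them vanishes at a $p$th root of unity other than $1$. Decomposing $\lambda$ into eigenvectors of the shift, we see that $\Lambda_\pi=0$ would force $\lambda$ to be shift-invariant. Hence $\Lambda_\pi\ne0$.

Moreover, $\Lambda_\pi$ depends on at least one of $a_{\tau+1},\dots,a_{\tau+L}$. To see this, fix the other coordinates. By (18), choosing $a_{\tau+j}=\operatorname{sign}c_j$ whenever $c_j\ne0$ makes $\Lambda_\pi\ge0$, and the opposite choice makes $\Lambda_\pi\le0$. Independence of these coordinates would thus give $\Lambda_\pi=0$. Consequently $\Lambda_\pi$ contains some $\xi_A$ for which $A$ meets $\{\tau+1,\dots,\tau+L\}$.

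*Step 4: exchanging factors.* The term $\xi_A\pi$ must cancel in (20). So $\xi_A\pi=\xi_B\pi'$ for some $B$ and some $\pi'\in\mathcal P$ with $\pi'\ne\pi$. Thus $\pi'$ arises from $\pi$ by replacing one factor with $\xi_A$. Its top is $\tau+\delta$ for some integer $1\le\delta\le2L-1$.

Start with any $\pi\in\mathcal P$, with top $\tau$, and make $m-2$ such exchanges. The final monomial has top $\tau+d$, where

$$m-2\le d\le(m-2)(2L-1).$$

At least one of the original $m-1$ factors survives. A point of its index set can be written both as $\tau-e$ and as $\tau+d-e'$, with $0\le e,e'\le L-1$. Hence $d+e\equiv e'\pmod p$. Since $p>2mL$, this is an equality of integers. Therefore $m-2\le d\le L-1$, contrary to $L\le m-2$. □

## 6. Conclusions

We have shown that the degree of the objective function need not govern the memory or the period of a synchronous network. Memory two gives period at most two, by a rule that extends the Hopfield rule. Among anonymous additive rules, neither number can be lowered when the degree is at least three. Memory three and an ordering of the neurons give convergence to a local maximum, and three is the least memory with which an additive rule can have a monotone neuronwise read-out. For plain rules, bounded cycle lengths still require memory $m-1$.

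Two questions are not settled here. The first is whether a non-anonymous additive rule with memory two can always converge, necessarily without a monotone read-out. The second is whether a plain rule with memory greater than $m-1$ can keep all cycle lengths below $m$.
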